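# THE PRICE OF BEST-OF-BOTH-WORLDS BANDITS UNDER PERSONALIZED DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When all users share one privacy budget, the recent algorithm PrivDaS nearly matches the guarantees of private bandit algorithms built for stochastic losses and of those built for adversarial losses. We show that this compatibility does not extend to personalized budgets $\epsilon_1,\dots,\epsilon_T$, even if they are public and known in advance. Take $K$ arms and $\epsilon_t=\min\{1,\sqrt{K/t}\}$. One private policy has stochastic regret $O(K\log^3T/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest positive gap. Another has regret $O(\sqrt{KT}\log^3T)$ against oblivious adversaries. Yet every private policy with adversarial regret at most $T/16$ has regret $\Omega(\sqrt{KT})$ on a Bernoulli instance with constant gaps.

For arbitrary budgets in $(0,1]$, we express the price of adversarial robustness as the value of a scheduling problem. Up to logarithmic factors and any fixed relative slack in the scheduling constraint, this price is necessary for every suboptimal arm of every Bernoulli instance. Up to the same tolerances, a purely private algorithm pays only this price and a cost for learning the gaps. The price has a sharp threshold. On a fixed Bernoulli instance, evenly spaced users with budget $T^{-1/2}$, among users with budget one, permit polylogarithmic regret for a robust learner if their share is below the smallest relative gap. Above it, they force regret $\Omega(\sqrt T)$.

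## 1 INTRODUCTION

A bandit learner facing stochastic losses can discard a bad arm after a short trial. A learner facing an adversary cannot, because the arm may improve. Best-of-both-worlds algorithms reconcile these demands by checking discarded arms often enough to be safe and rarely enough to keep the stochastic regret polylogarithmic (Bubeck & Slivkins, 2012; Auer & Chiang, 2016).

Anonymous (2026) shows that such checks can be made private. Their algorithm, PrivDaS, is globally $\epsilon$-differentially private. It has adversarial regret $\widetilde O(\sqrt{KT/\epsilon})$ and stochastic regret $\widetilde O(\sum_{i:\Delta_i>0}1/\min\{\Delta_i,\epsilon\})$ for $\epsilon\le1$, where $\Delta_i$ is the gap of arm $i$. Throughout, $\widetilde O$ hides logarithmic factors.

PrivDaS reads the data of late users only to confirm what it learned from early ones. This is cheap because every user grants the same budget. Users often want different levels of protection (Jorgensen et al., 2015), and then learning and confirming behave differently. To learn a stochastic instance, a policy can rely on the most permissive users. To confirm that the instance is still stochastic, it may have to consult the strictest users, since an adversary can hide a change among them. We ask how far the best-of-both-worlds guarantee survives unequal budgets.

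The answer is an accounting rule. Suppose the adversarial regret must stay below $R$, and consider an arm with mean loss $\mu$ and gap $\Delta$. By round $t$, the learner has a margin of about $R+\Delta t$ against this arm. For each user it has two options:

- It can *skip* the user, which spends $\mu$ of the margin.
- It can *audit* the user, which means playing the arm with probability about $1/(\epsilon_t(R+\Delta t))$.

The price of robustness is the cost of the cheapest plan that never overspends the margin.

**Contributions.** We prove that the rule gives a lower bound for all private policies (Theorem 5.1). We attain it with an algorithm called PrivSkip (Theorems 5.2 and 5.3), up to logarithmic factors, a small slack in the constraint, and a learning cost. The algorithm covers every achievable adversarial target up to logarithms (Theorem 5.4). Section 6 derives three consequences:

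1. Privacy can cost only logarithmic factors in each world separately, while any robust policy pays the worst-case rate $\sqrt{KT}$ on an easy instance.
2. The tolerable share of strict users is exactly the smallest relative gap $\min_i\Delta_i/\mu_i$.
3. Not knowing future budgets can cost a polynomial factor.

These separations need unequal budgets, so they do not contradict the guarantees of PrivDaS.

## 2 RELATED WORK

**Best-of-both-worlds bandits.** Without privacy, both optimal rates are attainable together (Zimmert & Seldin, 2021). The closest work to ours is Anonymous (2026). We keep its architecture, which descends from Bubeck & Slivkins (2012) and Auer & Chiang (2016): eliminate arms, freeze gap estimates, audit, and switch after an alarm. Our audit schedule and test are different. Hiding a change where a learner samples too little is an established lower-bound idea (Garivier & Moulines, 2011; Auer & Chiang, 2016). It was recently used to price robustness in linear bandits (arXiv:2612.50364). Here the hiding places are selected by the privacy budgets.

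**Personalized differential privacy.** The model is due to Jorgensen et al. (2015) and Alaggan et al. (2016). Fallah et al. (2022) and Chaudhuri & Courtade (2023) study mean estimation in it, and we borrow their idea of weighting users by truncated budgets. Cyffers & Ziani (2026) examine the limits of personalization. We know of no earlier study of simultaneous stochastic and adversarial regret in this model.

**Private stochastic and adversarial bandits.** For a common budget, see Sajed & Sheffet (2019) and Azize & Basu (2022) for stochastic losses. Our change-of-measure lemma is a per-user form of arguments in Shariff & Sheffet (2018), Azize & Basu (2022) and Luu (2026). The best published adversarial bound that we know is $O(\sqrt{KT/\epsilon}+1/\epsilon)$ (Asi et al., 2025). It does not reach our smallest targets $R$, so Appendix A.2 builds the fallback learner that we need. That learner uses tree aggregation (Dwork et al., 2010; Chan et al., 2011) and the noise-padding argument of Agarwal & Singh (2017).

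## 3 PROBLEM SETTING

There are $K\ge2$ arms and $T\ge K$ rounds, with one user per round. Losses form a table $L=(\ell_{t,i})\in[0,1]^{T\times K}$. In round $t$, a policy $\pi$ picks $I_t$ and sees only $\ell_{t,I_t}$. Write $\mathbb M_{\pi,L}$ for the law of $(I_1,\dots,I_T)$. Constants hidden by $O(\cdot)$ are absolute unless stated otherwise.

**Stochastic environment.** An instance $\nu$ has independent entries, identically distributed within each column. Column $i$ has mean $\mu_i$ and gap $\Delta_i=\mu_i-\mu_\star$, where $\mu_\star=\min_j\mu_j$. If $N_i$ counts the pulls of arm $i$, the regret is $R^{\rm sto}_T(\pi,\nu)=\sum_i\Delta_i\mathbb EN_i$.

**Oblivious adversarial environment.** The regret is
$$R_T^{\rm adv}(\pi)=\sup_L\Big(\mathbb E\sum_t\ell_{t,I_t}-\min_i\sum_t\ell_{t,i}\Big).$$

**Personalized global differential privacy.** A *schedule* is a vector $\boldsymbol\epsilon\in(0,1]^T$. It is public and does not depend on the losses. Except in Corollary 6.3, the learner knows it in advance.

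**Definition 3.1 (Privacy).** A policy is $(\boldsymbol\epsilon,\delta)$-private if
$$\mathbb M_{\pi,L}(E)\le e^{\epsilon_t}\mathbb M_{\pi,L'}(E)+\delta$$
for every $t$, all tables $L,L'$ that differ only in row $t$, and all $E\subseteq[K]^T$. When $\delta=0$ we call it $\boldsymbol\epsilon$-private.

A constant schedule gives the model of Anonymous (2026).

**Definition 3.2 (Audit cost).** For $\lambda,\Delta,R>0$ and real $\mu$, call $S\subseteq[T]$ *affordable* if
$$\mu\,|S\cap[t]|\le\lambda(R+\Delta t)\qquad\text{for all }t\in[T].\tag{1}$$
The audit cost is
$$\Psi_\lambda(\mu,\Delta,R)=\min_{S\text{ affordable}}\ \Delta\sum_{t\notin S}\min\Big\{1,\frac1{\epsilon_t(R+\Delta t)}\Big\}.\tag{2}$$

Two further quantities describe the worlds separately. The first is
$$R_\star=\min\big\{R\ge\sqrt{KT}:\ |\{t:\epsilon_t<K/R\}|\le R\big\}\le T.$$
The second is the *learning time* $\tau(x,\Delta)$. It is the first $t$ with $\sum_{s\le t}\Delta\min\{\epsilon_s,\Delta\}\ge x$, or $T$ if there is none.

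## 4 METHODOLOGY

PrivSkip takes a target $R\in[R_\star,T]$ and a slack $\eta\in(0,1)$. For a large absolute constant $C_0$, put
$$\Lambda=C_0\log T,\qquad\Gamma=\Lambda^2R/\eta,\qquad D=\{t:\epsilon_t<K/R\}.$$
Since $R\ge R_\star$, we have $|D|\le R$.

**Private elimination.** All arms start active. Stage $m=0,1,\dots$ has accuracy $d=d_m=2^{-m}$ and gives round $t$ the weight $u_t=\min\{\epsilon_t,d\}$. If $k$ arms are active, the stage ends as soon as its total weight $U$ reaches $k\Lambda/d$. Each active arm then receives the estimate
$$\widehat\mu_i=\frac1U\Big(\sum_{t\text{ in the stage}}u_t\frac{\mathbf 1\{I_t=i\}\ell_{t,i}}{p_{t,i}}+{\rm Lap}(4k)\Big),\tag{3}$$
where $p_t$ is the sampling distribution defined below. Let $g_i=\widehat\mu_i-\min_{j\text{ active}}\widehat\mu_j$. Arm $i$ is eliminated if $g_i\ge(2+16/\eta)d$.

**Choosing whom to skip.** When arm $i$ is eliminated, set
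$$\widetilde\Delta_i=\min\{1,g_i+2d\},\qquad\widetilde\mu_i=\widehat\mu_i-d.$$
Let $S_i$ attain the minimum in $\Psi_{1-\eta}(\widetilde\mu_i,\widetilde\Delta_i,R)$.

**Sampling.** Define the scale $b_{t,i}=R$ while arm $i$ is active, and $b_{t,i}=R+\eta\widetilde\Delta_it/(10\Lambda)$ afterwards. An eliminated arm has probability
$$p_{t,i}=\mathbf 1\{t\notin S_i\cup D\}\cdot\frac14\Big(\frac1{\epsilon_tb_{t,i}}+\frac t{b_{t,i}^2}\Big).\tag{4}$$
For $t\notin D$, both terms in parentheses are at most $1/K$, so $p_{t,i}\le1/(2K)$. The active arms share the remaining probability equally, and each receives at least $1/(2k)$.

**A single private test.** With the convention $0/0=0$, let
$$X_{t,i}=\sum_{s\le t,\ s\notin D}\ell_{s,I_s}\Big(1-\frac{\mathbf 1\{I_s=i\}}{p_{s,i}}\Big),\qquad Q_t=\max_i\frac{X_{t,i}-\Gamma}{b_{t,i}}.\tag{5}$$
Thus $X_{t,i}$ estimates the regret against arm $i$, treating its skipped losses as zero. Draw $\xi_0\sim{\rm Lap}(16)$ and $\xi_1,\dots,\xi_T\sim{\rm Lap}(32)$ independently. The alarm is raised at the first $t$ with $Q_t+\xi_t\ge-2\Lambda+\xi_0$.

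**Algorithm 1** PrivSkip

1. In round $t$, play $I_t\sim p_t$ and update (5).
2. If the alarm is raised, go to step 4.
3. If the stage is complete, compute (3), eliminate arms, and choose their sets $S_i$. Return to step 1 for the next round.
4. Run the learner Relay of Appendix A.2 on the remaining rounds outside $D$. Play arm 1 on those in $D$.

**Theorem 4.1 (Privacy).** *PrivSkip is $\boldsymbol\epsilon$-private.*

Appendix B contains the proof.

## 5 MAIN RESULTS

The following theorems hold for every schedule. They are proved in Appendix D.

**Theorem 5.1 (Price of robustness).** *Let $\eta\in(0,1]$, $R\ge1$ and $\delta\le\eta/(4T)$. Suppose $\pi$ is $(\boldsymbol\epsilon,\delta)$-private and $R_T^{\rm adv}(\pi)\le R$. On every Bernoulli instance, every suboptimal arm $i$ satisfies*
$$\Delta_i\,\mathbb EN_i\ge\frac{\eta}{16(1+\log T)}\,\Psi_{1+\eta}(\mu_i,\Delta_i,R).$$

**Theorem 5.2 (Adversarial regret).** *For $R\in[R_\star,T]$ and $\eta\in(0,1)$,*
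$$R_T^{\rm adv}({\rm PrivSkip})=O\big(R(\log T+1/\eta)\log^2T\big).$$

**Theorem 5.3 (Stochastic regret).** *For the same parameters and every stochastic instance $\nu$,*
$$R_T^{\rm sto}({\rm PrivSkip},\nu)=O\Big(\Phi+\sum_{i:\Delta_i>0}\Big[\frac{\log^3T}{\eta^2\Delta_i}+\frac{\log T}{\eta}\Psi_{1-\eta}(\mu_i,\Delta_i,R)\Big]\Big),$$
*where*
$$\Phi=1+(\log T)\max_{i:\Delta_i>0}\Delta_i\,\tau(6400K\Lambda/\eta^2,\Delta_i).$$
*The variant that never plays eliminated arms and has no alarm is also $\boldsymbol\epsilon$-private, and its stochastic regret is $O(\Phi)$.*

For $\Delta\in(0,1/2]$, let $\nu_\Delta^j$ be the Bernoulli instance in which arm $j$ has mean $1/2-\Delta$ and the others have mean $1/2$.

**Theorem 5.4 (Each world separately).** *Every $\boldsymbol\epsilon$-private policy satisfies*
$$R_T^{\rm adv}(\pi)\ge R_\star/25,\qquad\max_jR_T^{\rm sto}(\pi,\nu^j_\Delta)\ge\Delta\,\tau(2^{-11}K,\Delta)/8.$$

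Hence the minimax adversarial regret is $R_\star$ up to a factor $O(\log^3T)$. On the family $(\nu^j_\Delta)_{j\in[K]}$, the upper and lower bounds for adversarial target $R$ both have the form
$$\underbrace{\Delta\,\tau(K,\Delta)}_{\text{learning}}\;+\;\underbrace{K\,\Psi_1(\tfrac12,\Delta,R)}_{\text{robustness}}.$$
The term $K/\Delta$ is absorbed because $\Delta\tau(K,\Delta)\ge\min\{K/\Delta,\Delta T\}$ and the regret is at most $\Delta T$.

For fixed $\eta$, the two bounds differ in two ways. There are logarithmic factors, including on $R$ and in the first argument of $\tau$. Also, $\lambda=1$ is replaced by $1\pm\eta$. These changes of argument can matter for schedules close to a threshold. For unequal gaps the audit terms still match arm by arm, but we do not claim that $\Phi$ is optimal.

### 5.1 PROOF SKETCHES

**Lower bound.** The adversary copies a stochastic instance and erases the losses of arm $i$ on a set $S$. If $S$ overspends the margin, a robust learner must react. Privacy limits the influence of round $s$ to $\epsilon_s$ times the probability of playing $i$ in that round. This gives the following lemma, proved in Appendix C.2.

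**Lemma 5.5 (No large set is left unaudited).** *Let $\pi$ be $(\boldsymbol\epsilon,\delta)$-private with $R_T^{\rm adv}(\pi)\le R$. Fix a Bernoulli instance and a suboptimal arm $i$, and write $q_s=\Pr(I_s=i)$. If $\eta\in(0,1]$, $t\le T$, $S\subseteq[t]$ and $\mu_i|S|\ge(1+\eta)(R+\Delta_it)$, then*
$$\sum_{s\in S}q_s\Big(\frac1{|S|}+\mu_i\epsilon_s\Big)\ge\frac\eta2-\delta T.$$

It follows that the rounds on which a robust policy undersamples arm $i$ form an affordable set. Every robust policy therefore supplies a feasible solution of (2).

**Upper bounds.** The first term of (4) gives $Q_t$ sensitivity $O(\epsilon_s)$ to row $s$. The second keeps the sampling error of $X_{t,i}$ at $O(b_{t,i}\log T)$. Skipping only increases the estimated regret, so a silent test certifies low regret on any table. On a stochastic instance, the set $S_i$ leaves an $\eta/2$ fraction of the margin unspent. This reserve absorbs both sources of error and prevents a false alarm.

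**Remark 5.6 (A common budget).** Suppose $\epsilon_t=\epsilon$ for all $t$. Then $R_\star\le\sqrt{KT}+K/\epsilon$ and $\Psi_\lambda\le(1+\log T)/\epsilon$. An active arm also receives at most $2\Lambda/(d\min\{\epsilon,d\})$ expected pulls per stage. Summing over the stages allowed by Lemma C.2, with $\eta=1/2$ and $R=R_\star$, gives stochastic regret $O(\log^3T\sum_{i:\Delta_i>0}1/\min\{\Delta_i,\epsilon\})$. The adversarial regret is $O((\sqrt{KT}+K/\epsilon)\log^3T)$. So our results include both guarantees of PrivDaS up to logarithms, with a better dependence on $\epsilon$ in the adversarial one.

## 6 EXAMPLES

We first show that the two worlds can conflict as strongly as possible.

**Corollary 6.1 (Easy separately, hard together).** *Let $\epsilon_t=\min\{1,\sqrt{K/t}\}$.*

1. *Some $\boldsymbol\epsilon$-private policy has regret $O(K\log^3T/\Delta_{\min})$ on every stochastic instance.*
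2. *Some $\boldsymbol\epsilon$-private policy has adversarial regret $O(\sqrt{KT}\log^3T)$.*
3. *If $\delta\le1/(4T)$, every $(\boldsymbol\epsilon,\delta)$-private policy with adversarial regret at most $T/16$ has regret at least $\sqrt{KT}/256$ on $\nu^1_{1/16}$.*

*Proof.* The sum defining $\tau$ is at least $t\Delta\min\{\sqrt{K/t},\Delta\}$. Hence $\tau(x,\Delta)\le\lceil x^2/(K\Delta^2)\rceil$ for $x\ge K$, and Theorem 5.3 with $\eta=1/2$ gives part 1. Part 2 follows from $R_\star=\sqrt{KT}$.

For part 3, apply Lemma 5.5 with $t=T$, $R=T/16$, $\eta=1$ and $S=\{s:s>T/2\}$. Each suboptimal arm satisfies $\mathbb EN_i\,(2/T+\sqrt{K/(2T)})\ge1/4$, so $\mathbb EN_i\ge\frac18\sqrt{T/K}$. There are at least $K/2$ such arms, each with gap $1/16$. □

Next, call round $t$ *strict* if $\lfloor ft\rfloor>\lfloor f(t-1)\rfloor$. Strict rounds are evenly spaced and have share $f$.

**Corollary 6.2 (A sharp threshold).** *Fix $K$, $f\in(0,1)$, $a\in(0,1/2]$, and a Bernoulli instance with a suboptimal arm. Let $\rho=\min_{i:\Delta_i>0}\Delta_i/\mu_i$. Give strict rounds budget $T^{-a}$ and all other rounds budget $1$. As $T\to\infty$, with constants depending on the fixed quantities:*

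1. *One $\boldsymbol\epsilon$-private policy, not given the instance, has adversarial regret $\widetilde O(\sqrt T)$. Its stochastic regret is polylogarithmic if $f<\rho$, and $\widetilde O(T^a)$ otherwise.*
2. *If $f>\rho$, every $\boldsymbol\epsilon$-private policy with adversarial regret $o(T)$ has stochastic regret $\Omega(T^a)$.*

*Without an adversarial requirement, polylogarithmic regret is attainable for every $f$.*

*Proof.* Run PrivSkip with $R=K\sqrt T$ and $\eta=1/\log T$. Since $\tau(x,\Delta)\le\lceil x/((1-f)\Delta^2)\rceil$, the term $\Phi$ is polylogarithmic. This also proves the last claim. The choice $S=\varnothing$ gives $\Psi_{1-\eta}\le T^a(1+\log T)$. If $f<\rho$, the strict rounds are affordable for every suboptimal arm once $T$ is large, so $\Psi_{1-\eta}\le1+\log T$.

If $f>\rho$, pick a suboptimal arm $i$ and a constant $\eta\in(0,1]$ with $\mu_if>(1+\eta)\Delta_i$. For large $T$, Lemma 5.5 applies to the strict rounds with $t=T$. It gives $\mathbb EN_i\,(1/\lfloor fT\rfloor+T^{-a})\ge\eta/2$. □

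Finally, a learner may need to audit moderately strict users now, to save its margin for stricter users later.

**Corollary 6.3 (Future budgets matter).** *Let $K=2$, let $T$ be a large multiple of $10$, and consider $\nu^1_{1/4}$. Give the first $0.4T$ rounds budget $1$ and the next $0.3T$ rounds budget $T^{-1/4}$. The remaining rounds have budget $1$ in schedule A and $T^{-1/2}$ in schedule B.*

*With the schedule known, PrivSkip has adversarial regret $\widetilde O(\sqrt T)$, and stochastic regret $\widetilde O(1)$ under A and $\widetilde O(T^{1/4})$ under B. Suppose instead that a policy learns $\epsilon_t$ only at the start of round $t$. If it is purely private with adversarial regret at most $T/50$ under both schedules, its stochastic regret is $\Omega(T^{1/4})$ under A or $\Omega(T^{1/2})$ under B.*

*Proof.* Take $R=2\sqrt T$ and $\eta=0.1$. The middle block alone occupies at most $3/7$ of any prefix, and so does the last block alone. As $\frac12\cdot\frac37<0.9\cdot\frac14$, either block is affordable. Skipping the middle block under A and the last block under B gives the upper bounds.

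For the lower bound, let $n_1,n_2$ be the expected pulls of arm 2 in these two blocks under B. Apply Lemma 5.5 to their union, using $0.3T\ge1.1(T/50+T/4)$. It gives $n_1T^{-1/4}+n_2T^{-1/2}=\Omega(1)$. The schedules agree through the middle block, so $n_1$ is the same under A. □

## 7 DISCUSSION

The compatibility established by PrivDaS depends on users having comparable budgets. In general, robustness carries the additional cost (2), which can be polynomial when learning alone is polylogarithmic. It remains open to determine the logarithmic factors, the behavior exactly at $f=\rho$, and the full trade-off when budgets arrive online. Our model treats budgets as public, so it does not protect information revealed by a user's choice of budget.

## A AUXILIARY TECHNICAL TOOLS

### A.1 Known results

**Freedman's inequality** (Freedman, 1975). Let $M$ be a martingale with $M_0=0$, increments at most $c$ in absolute value, and total conditional variance at most $v$. Then
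$$\Pr\big(\max_t|M_t|\ge x\big)\le2\exp\Big(-\frac{x^2}{2(v+cx/3)}\Big).$$

**AboveThreshold** (Dwork & Roth, 2014). Use threshold noise ${\rm Lap}(2/a)$ and query noise ${\rm Lap}(4/a)$, and stop at the first positive answer. If two sequences of query values differ by at most $x$ in each coordinate, they give every answer sequence probabilities within a factor $e^{ax}$.

**Exponential weights.** Let $y_t\in[0,\infty)^K$ and $x_t(k)\propto x_1(k)\exp(-\alpha\sum_{s<t}y_{s,k})$. The standard potential argument gives, for every $k$,
$$\sum_t\langle x_t,y_t\rangle-\sum_ty_{t,k}\le\frac1\alpha\log\frac1{x_1(k)}+\frac\alpha2\sum_{t,l}x_t(l)y_{t,l}^2.\tag{6}$$

**Non-private lower bound** (Auer et al., 2002). For $T\ge K\ge2$, every policy has $R_T^{\rm adv}\ge\sqrt{KT}/20$.

### A.2 Adversarial mode learner

Relay has levels $0,\dots,J$, where $J=\lceil\log_2T\rceil$. Each level has $K$ virtual arms. Those at level $J$ are the real arms, and each other virtual arm follows one at the next level up. Put $H=J+1$ and $\theta=6H^2$. Let $\gamma_j\propto2^{-j}$ be a probability distribution on the levels, so that $2^{-j-1}\le\gamma_j\le2^{-j}$.

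Number the rounds given to Relay from 1. In round $t$ it does the following, using sums $W^j_{t,k}$ and noises $Z^j_{t,k}$ defined below.

1. For each $j\ge1$ and $i\in[K]$, draw $\sigma_t^j(i)=k$ with probability proportional to $\exp(-W^j_{t,k}-Z^j_{t,k}+\theta\mathbf 1\{k=i\})$.
2. Let $a_t^J$ be the identity map and set $a_t^{j-1}=a_t^j\circ\sigma_t^j$.
3. Independently draw a level $Y_t\sim\gamma$ and a uniform $V_t\in[K]$. Play $I_t=a_t^{Y_t}(V_t)$.

Here
$$W^j_{t,k}=\frac KR\sum_{s<t}\mathbf 1\{Y_s=j,\,V_s=k\}\,\ell_{s,I_s}.$$
For each $(j,k)$ and each completed dyadic interval of $[2^J]$, Relay releases that interval's contribution to this sum plus independent ${\rm Lap}(H)$ noise. It computes $W^j_{t,k}+Z^j_{t,k}$ by adding the at most $H$ releases that cover $[t-1]$. It then adds fresh noises, so that $Z^j_{t,k}$ is a sum of exactly $H$ independent ${\rm Lap}(H)$ variables.

**Proposition A.1.** *Let $R\ge\sqrt{KT}$. On at most $T$ rounds, Relay is purely private with common budget $K/R$, and its regret on every fixed table is at most $15H^3R$.*

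*Proof.* Fix the draws in steps 1 and 3, the padding noises, and the releases. These determine all actions. Changing one row then changes at most $H$ of the released sums, each by at most $K/R$. The Laplace densities give privacy loss at most $K/R$.

For the regret, let $M_i^j=\mathbb E\sum_t\ell_{t,a_t^j(i)}$. Fix $j\ge1$ and $i$, and define
$$y_{t,k}=\frac K{\gamma_j}\mathbf 1\{Y_t=j,\,V_t=k\}\,\ell_{t,a_t^j(k)}.$$
Given everything before step 3 of round $t$, this has mean $\ell_{t,a_t^j(k)}$ and second moment at most $K/\gamma_j$. Let $x_t$ be the distribution from which $\sigma_t^j(i)$ is drawn. Then $M_k^j=\mathbb E\sum_ty_{t,k}$ and $M_i^{j-1}=\sum_t\mathbb E\langle x_t,y_t\rangle$.

By downward induction on $j$, the sequence $(y_t)$ depends only on the pairs $(Y_s,V_s)$ and on the noises and coins of levels above $j$. It is therefore independent of the noise at level $j$. The vector $Z_t^j$ has the same law for every $t$. So each $\mathbb E\langle x_t,y_t\rangle$ is unchanged if we replace all the $Z_t^j$ by one independent copy $Z$.

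After this replacement, $x_t$ is exponential weights with rate $\alpha=\gamma_j/R$ and prior $x_1(k)\propto\exp(-Z_k+\theta\mathbf 1\{k=i\})$. The last term of (6) has expectation at most $KT/(2R)\le R/2$.

To bound the prior term, take $q=1/(2H)$. We have $\mathbb Ee^{\pm qZ_k}=(4/3)^H$, and $\log(1+\sum_kz_k)\le\sum_kz_k^q/q$ for $z_k\ge0$. Thus
$$\mathbb E\log\frac1{x_1(i)}=\mathbb E\log\Big(1+\sum_{k\ne i}e^{Z_i-Z_k-\theta}\Big)\le2HK(16/9)^He^{-3H}\le2^{-H}\le\gamma_j.$$
For $k\ne i$, we have $\log(1/x_1(k))=\log(1/x_1(i))+\theta+Z_k-Z_i$. Now (6) gives, for every $k$,
$$M_i^{j-1}\le M_k^j+\tfrac32R+\mathbf 1\{k\ne i\}\,\theta R/\gamma_j.$$

Let $i^\star$ be the best arm and $M^\star=M^J_{i^\star}$ its total loss. Iterate the last inequality with $i=k=i^\star$, and then apply it once with $k=i^\star$ and arbitrary $i$. For every $j<J$ this yields
$$M_i^j\le M^\star+\tfrac32JR+\theta R/\gamma_{j+1}.$$
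The learner's expected loss is $\sum_j\gamma_jK^{-1}\sum_iM_i^j$. Its regret is therefore at most $\gamma_JT+\frac32JR+2J\theta R\le15H^3R$. □

## B PRIVACY ANALYSIS

Let $s\notin D$. If $p_{s,i}>0$, then
$$\frac1{p_{s,i}}\le\min\Big\{4\epsilon_sb_{s,i},\ \frac{4b_{s,i}^2}s\Big\}.\tag{7}$$
For an eliminated arm this follows from (4). For an active arm it follows from $p_{s,i}\ge1/(2K)$, $\epsilon_sR\ge K$ and $R^2\ge KT$. The right side of (7) is always at least one. Hence, whether or not $p_{s,i}>0$,
$$\Big|1-\frac{\mathbf 1\{I_s=i\}}{p_{s,i}}\Big|\le4\epsilon_sb_{s,i}.\tag{8}$$

*Proof of Theorem 4.1.* Fix a transcript consisting of the actions, stage estimates and test answers. It determines the stages, the sets $S_i$, and all $p_{t,i}$ and $b_{t,i}$. Its density is the product of four factors:

- the sampling probabilities before the switch;
- the Laplace densities of the stage estimates;
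- the probability of the test answers;
- the probability of Relay's actions.

Now change row $s$. The first factor does not change. If round $s$ follows the switch, only the last factor can change. It does so only if $s\notin D$, and then by at most a factor $e^{K/R}\le e^{\epsilon_s}$.

Otherwise, row $s$ changes at most one sum in (3), by at most $2k\epsilon_s$. This costs a factor $e^{\epsilon_s/2}$. Since $b_{t,i}$ is nondecreasing in $t$, (8) shows that every $Q_t$ changes by at most $4\epsilon_s$. AboveThreshold with $a=1/8$ costs another factor $e^{\epsilon_s/2}$. Integrating over transcripts proves the theorem. The same argument covers the variant in Theorem 5.3. □

## C PROOFS OF LEMMAS

### C.1 Good events

Consider PrivSkip run for all $T$ rounds with the alarm ignored. It agrees with the real run until the alarm. Let $\bar\ell_s=\ell_s$ for a fixed table, and $\bar\ell_s=(\mu_1,\dots,\mu_K)$ for a stochastic instance. Define
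$$\bar X_{t,i}=\sum_{s\le t,\ s\notin D}\big(\langle p_s,\bar\ell_s\rangle-\mathbf 1\{p_{s,i}>0\}\bar\ell_{s,i}\big).$$
Let $\mathcal G_{\rm test}$ be the event that $|X_{t,i}-\bar X_{t,i}|\le\Lambda b_{t,i}$ for all $t,i$, and $|\xi_t|\le\Lambda/2$ for all $t\ge0$. For a stochastic instance, let $\mathcal G_{\rm est}$ be the event that every stage estimate satisfies $|\widehat\mu_i-\mu_i|\le d$.

A completed stage $m$ has at least $4^m$ rounds, so at most $2+\log T$ stages begin. We take $C_0$ large enough that $2+\log T\le\Lambda/400$.

On $\mathcal G_{\rm test}$, the test has two properties:
$$\text{negative at }t\ \Longrightarrow\ \bar X_{t,i}\le\Gamma\ \text{ for all }i,\tag{9}$$
$$\text{positive at }t\ \Longrightarrow\ \bar X_{t,i}+4\Lambda b_{t,i}\ge\Gamma\ \text{ for some }i.\tag{10}$$
Indeed, a negative answer implies $Q_t\le-\Lambda$, and a positive one implies $Q_t\ge-3\Lambda$.

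### C.2 Lemmas

**Lemma C.1.** *For large enough $C_0$, each good event fails with probability at most $1/T$.*

*Proof.* Fix $i$ and $\beta\in\{R,2R,4R,\dots\}$ with $\beta\le4T$. Keep only those increments of the martingale $X_{t,i}-\bar X_{t,i}$ for which $b_{s,i}\le\beta$. This condition is predictable. By (8), the retained increments are at most $8\beta$ in absolute value.

The conditional variance in round $s$ is at most $1/p_{s,i}$ if $p_{s,i}>0$, and at most $1$ otherwise. By (7), the total is at most $4\beta^2(1+\log T)$. Freedman's inequality bounds the probability of ever deviating by $\Lambda\beta/2$ by $2e^{-\Lambda/16}$.

For each $t$, some such $\beta$ satisfies $\beta/2\le b_{t,i}\le\beta$. For that $\beta$, no increment up to $t$ was discarded. A union bound over $i$, $\beta$ and the Laplace tails handles $\mathcal G_{\rm test}$.

For $\mathcal G_{\rm est}$, condition on the history at the start of a stage. This fixes its rounds, $k$ and $U$. The centered sum in (3) has increments at most $2kd$ and total conditional variance at most $2k\sum u_t^2\le2kdU$. Since $dU\ge k\Lambda$, its absolute value exceeds $dU/2$ with probability at most $2e^{-\Lambda/20}$. The same event for the Laplace term has probability at most $e^{-\Lambda/8}$. Take a union bound over arms and stages. □

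**Lemma C.2.** *On $\mathcal G_{\rm est}$, no optimal arm is eliminated, and every arm active in stage $m$ has $\Delta_i\le40d_m/\eta$. Every eliminated arm satisfies*
$$\Delta_i\le\widetilde\Delta_i\le(1+\eta/4)\Delta_i,\qquad(1-\eta/8)\mu_i\le\widetilde\mu_i\le\mu_i,\tag{11}$$
$$\mu_i|S_i\cap[t]|\le(1-\eta/2)(R+\Delta_it)\quad\text{for all }t.\tag{12}$$

*Proof.* While an optimal arm is active, $|g_i-\Delta_i|\le2d$. By induction, optimal arms are never eliminated. A survivor has $\Delta_i\le(4+16/\eta)d\le20d/\eta$, which proves the claim for the next stage. For stage 0 the claim is trivial.

An eliminated arm has $d\le\eta\Delta_i/16\le\eta\mu_i/16$. Together with $\Delta_i\le\widetilde\Delta_i\le\Delta_i+4d$ and $\mu_i-2d\le\widetilde\mu_i\le\mu_i$, this gives (11). Finally, (12) follows from (1), (11) and $(1-\eta)(1+\eta/4)\le(1-\eta/2)(1-\eta/8)$. □

**Lemma C.3.** *Split $G=\sum_{t,i}p_{t,i}\Delta_i$ into the part $G_{\rm act}$ from active arms and the parts $G_i$ from each arm $i$ after its elimination. On $\mathcal G_{\rm est}$,*
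$$G_{\rm act}=O(\Phi),\qquad G_i\le\frac{3\Lambda}\eta\Psi_{1-\eta}(\mu_i,\Delta_i,R)+\frac{25\Lambda^2(1+\log T)}{\eta^2\Delta_i},\qquad G\le\tfrac34\Gamma.$$

*Proof.* **Active arms.** The weight of stage $j$ is at most $2K\Lambda/d_j$. So if round $t$ is in stage $m$,
$$\sum_{s\le t}d_m\min\{\epsilon_s,d_m\}\le d_m\sum_{j\le m}\frac{2K\Lambda}{d_j}<4K\Lambda.$$
If arm $i$ is active in that round, then $d_m\ge\eta\Delta_i/40$. Hence $t\le\tau_i:=\tau(6400K\Lambda/\eta^2,\Delta_i)$. Round $t$ therefore contributes at most $\max_i\Delta_i\tau_i/t$ to $G_{\rm act}$. Summing over $t$ gives the first bound.

**Eliminated arms.** Let $S^\star$ attain $\Psi_{1-\eta}(\mu_i,\Delta_i,R)$. By (11), it is also affordable for the estimated parameters. Put $\widetilde c_t=\min\{1,1/(\epsilon_t(R+\widetilde\Delta_it))\}$. The optimality of $S_i$ and $\widetilde\Delta_i\ge\Delta_i$ give
$$\Delta_i\sum_{t\notin S_i}\widetilde c_t\le\Delta_i\sum_{t\notin S^\star}\widetilde c_t\le\Psi_{1-\eta}(\mu_i,\Delta_i,R).$$
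We have $b_{t,i}\ge\eta(R+\widetilde\Delta_it)/(10\Lambda)$, and $\epsilon_tR\ge1$ outside $D$. So (4) implies
$$p_{t,i}\le\mathbf 1\{t\notin S_i\}\frac{3\Lambda}\eta\widetilde c_t+\frac{25\Lambda^2}{\eta^2\Delta_i^2t}.$$
This proves the second bound.

**Total.** Outside $D$, weights are at least $\min\{K/R,d\}$. The length $n$ of a stage thus satisfies $n\le R+2\Lambda R/d+2K\Lambda/d^2$, as well as $n\le T$. Therefore
$$dn\le3\Lambda R+\min\{2K\Lambda/d,\ Td\}\le3\Lambda R+\sqrt{2\Lambda KT}\le5\Lambda R.$$
By Lemma C.2, each stage adds at most $200\Lambda R/\eta$ to $G_{\rm act}$. There are at most $\Lambda/400$ stages, so $G_{\rm act}\le\Gamma/2$.

For an eliminated arm and $t\notin D$, both $1/\epsilon_t$ and $t/b_{t,i}$ are at most $R/K$. Hence $p_{t,i}\le R/(2Kb_{t,i})\le5\Lambda R/(K\eta\Delta_it)$. It follows that $\sum_iG_i\le5\Lambda R(1+\log T)/\eta\le\Gamma/4$. □

**Lemma C.4 (Change of measure).** *Let $\pi$ be $(\boldsymbol\epsilon,\delta)$-private, and let $P,P'$ be its action laws on two random tables with independent entries. Suppose the entry distributions agree except at $(s,i)$ for $s\in S$, where they differ by at most $v$ in total variation. Then*
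$${\rm TV}(P,P')\le v\sum_{s\in S}\big(\epsilon_sP(I_s=i)+\delta\big).$$

*Proof.* First take two fixed tables that differ only at $(s,i)$, with action laws $\mathbb M,\mathbb M'$. An action sequence with $I_s\ne i$ receives the same feedback on both tables, so it has the same probability under both. For $E\subseteq\{I_s=i\}$, privacy gives $\mathbb M'(E)\ge e^{-\epsilon_s}(\mathbb M(E)-\delta)$. Hence
$${\rm TV}(\mathbb M,\mathbb M')\le\epsilon_s\mathbb M(I_s=i)+\delta.$$

Now change the entry distributions one at a time, in decreasing order of $s$, coupling each pair of entries optimally. The quantity $\mathbb M(I_s=i)$ depends only on earlier rows. Those rows still have their original law, and they are independent of the coupled pair. So the step for $s$ costs at most $v(\epsilon_sP(I_s=i)+\delta)$. □

*Proof of Lemma 5.5.* Draw a table from the instance. Set the entries $(s,i)$ with $s\in S$ to zero, and set all rows after $t$ to zero. Let $n'$ be the expected number of pulls of $i$ during $S$ on this table. Rows after $t$ do not affect those pulls, so Lemma C.4 with $v=\mu_i$ gives
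$$\frac{n'}{|S|}\le\frac1{|S|}\sum_{s\in S}q_s+\mu_i\sum_{s\in S}\epsilon_sq_s+\delta T.$$

The learner's expected loss is at least $\mu_\star(t-n')$, and that of arm $i$ is $\mu_i(t-|S|)$. Averaging the adversarial guarantee over the table gives
$$R\ge\mu_i|S|-\Delta_it-\mu_\star n'.$$
Since $\mu_\star\le\mu_i$, the hypothesis on $S$ implies $n'/|S|\ge1-1/(1+\eta)\ge\eta/2$. □

## D PROOFS OF MAIN RESULTS

### D.1 Price of robustness

*Proof of Theorem 5.1.* Let $q_s=\Pr(I_s=i)$ and put
$$c_s=\min\Big\{1,\frac1{\epsilon_s(R+\Delta_is)}\Big\},\qquad\zeta=\frac\eta{16(1+\log T)},\qquad S^\circ=\{s:q_s<\zeta c_s\}.$$
We claim that $S^\circ$ is affordable with $\lambda=1+\eta$. The theorem then follows from $\mathbb EN_i\ge\zeta\sum_{s\notin S^\circ}c_s$.

Suppose not. Let $t$ be the first time at which (1) fails, and write $S=S^\circ\cap[t]=\{s_1<\dots<s_n\}$. For $l<n$, the constraint at time $s_l$ gives $\mu_il\le2(R+\Delta_is_l)$. Since $\mu_i\le1\le R$, we get $\mu_il\le3(R+\Delta_is_l)$ for all $l\le n$. Hence $\mu_i\epsilon_{s_l}c_{s_l}\le3/l$, and
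$$\sum_{s\in S}q_s\Big(\frac1{|S|}+\mu_i\epsilon_s\Big)<\zeta\Big(1+\sum_{l\le n}\frac3l\Big)\le\frac\eta4\le\frac\eta2-\delta T.$$
This contradicts Lemma 5.5. □

### D.2 Adversarial regret

*Proof of Theorem 5.2.* Fix a table and an arm $i$. Let $\kappa$ be the alarm round, or $T$ if there is no alarm. The event $\{t\le\kappa\}$ is determined before round $t$, so the expected regret against $i$ through round $\kappa$ is
$$\mathbb E\sum_{t\le\kappa}\big(\langle p_t,\ell_t\rangle-\ell_{t,i}\big).$$
Losses are nonnegative, so the sum is at most $\bar X_{\kappa-1,i}+|D|+1$. On $\mathcal G_{\rm test}$ this is at most $\Gamma+R+1$, by (9). The complementary event contributes at most $1$ in expectation.

Given the history through round $\kappa$, Relay faces a fixed table with fresh randomness. By Proposition A.1, the remaining regret is at most $15H^3R+|D|$. Adding the two parts proves the theorem. □

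### D.3 Stochastic regret

*Proof of Theorem 5.3.* We first show that no alarm occurs on $\mathcal G_{\rm test}\cap\mathcal G_{\rm est}$. If arm $i$ is active in round $t$, then $\bar X_{t,i}\le G$ and $b_{t,i}=R$. If it has been eliminated, (12) gives
$$\bar X_{t,i}\le G-\Delta_i(t-|D|)+\mu_i|S_i\cap[t]|\le G+2R-\eta\Delta_it/2,$$
and (11) gives $4\Lambda b_{t,i}\le4\Lambda R+\eta\Delta_it/2$. In both cases, Lemma C.3 yields
$$\bar X_{t,i}+4\Lambda b_{t,i}\le\tfrac34\Gamma+6\Lambda R<\Gamma.$$
By (10), every test is negative.

The regret is at most $\mathbb EG+T\Pr(\text{alarm})$, and $G\le T$ always. Lemmas C.1 and C.3 now give the stated bound.

In the variant without audits, $G=G_{\rm act}$. The arguments for $\mathcal G_{\rm est}$ and $G_{\rm act}$ require only that each active arm has probability at least $1/(2k)$. They therefore give regret $O(\Phi)$. □

### D.4 Each world separately

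*Proof of Theorem 5.4.* **Adversarial bound.** If $R_\star=\sqrt{KT}$, use the non-private lower bound. Otherwise take $x\in[\sqrt{KT},R_\star)$. More than $x$ rounds have $\epsilon_t<K/x$. Select $n=\lceil x/8\rceil$ of them.

Start from the all-ones table, and form $L^i$ by setting column $i$ to zero on the selected rounds. The last selected row does not affect the actions on the selected rounds. Apply Lemma C.4 to the other $n-1$ rows. Averaged over $i$, the law of those actions moves by at most $(n-1)/x\le1/8$ in total variation.

So, on average over $i$, the policy run on $L^i$ plays $i$ on at most a fraction $1/K+1/8\le5/8$ of the selected rounds. Some $L^i$ has regret at least $3n/8\ge x/25$. Let $x$ increase to $R_\star$.

**Stochastic bound.** Put $c=2^{-11}$ and $t=\tau(cK,\Delta)$, so that $\sum_{s<t}\Delta\min\{\epsilon_s,\Delta\}<cK$. Call a round $s<t$ *permissive* if $\epsilon_s\ge\Delta$. There are at most $cK/\Delta^2$ such rounds.

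Let $E_j$ be the event that arm $j$ is played at most $t/2$ times in $[t]$, and at most $n=16c/\Delta^2$ times on permissive rounds. Suppose all entries are Bernoulli with mean $1/2$. Averaged over $j$, the event $E_j$ has probability at least $1/2-1/16$.

Lower the mean of arm $j$ by $\Delta$ on the non-permissive rounds before $t$. By Lemma C.4, the average probability falls by at most $c$.

Next lower it on the permissive rounds. Generate the losses of $j$ on those rounds from a stack, one per pull. Only the first $\lfloor n\rfloor$ stack entries affect whether $E_j$ occurs. Each changes by at most $4\Delta^2$ in relative entropy. By Pinsker's inequality, the probability falls by at most $\sqrt{2n\Delta^2}=1/8$.

The rows before $t$ now follow $\nu_\Delta^j$, and later rows do not affect $E_j$. Hence, for some $j$, the event $E_j$ has probability at least $1/4$ under $\nu^j_\Delta$. The regret on that instance is at least $\Delta t/8$. □
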